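# The Price of Weight Sharing in Linear Scorer–Selector Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The scorer–selector model of Wu and Cheng selects features by passing both the full input and its $k$ top-scored features through one autoencoder. In this paper, we ask how much reconstruction accuracy is lost because the weights are shared, and we answer the question for linear networks.

For a single budget $k$ and latent width $k$, every global minimizer is within a factor $1+\lambda_1$ of the best $k$ features, where $\lambda_1$ is the scorer weight. This factor is sharp as $k\to\infty$. If deleting any $k$ features leaves the column span unchanged, it improves to $(1+2\lambda_1)/(1+\lambda_1)$, which is exact for $k\ge 2+1/\lambda_1$.

We then require one network to serve every budget. For standardized, incoherent data with sufficiently fast spectral decay, we characterize the attainable regular error curves up to constants. Budgets may range up to the smaller of the rank and about the square root of the number of features. If $\varepsilon_t$ is the relative root error at budget $t$, then $k$ features are worth about $(\varepsilon_0+\dots+\varepsilon_k)^2$ principal components, and a deterministic algorithm attains this limit. For example, with exponentially decaying singular values, refitting gives exponentially small squared error, while the best rate that one network can maintain over all these budgets is $1/(k^2\log k)$.

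## 1 Introduction

Unsupervised feature selection looks for a few original features from which the data can be reconstructed. Wu and Cheng [1] do this with a scorer, which weights all the features, and a selector, which keeps the $k$ highest weights and sets the rest to zero. Both feed the same encoder and decoder. A selected feature therefore contributes the same vector to the output whether or not the other features are present.

Ordinary regression has no such constraint, because its coefficients are refitted whenever a feature is added. This raises two questions about the model. Does sharing weights with the scorer change how good the selected subset is? And since the scorer ranks all the features, can one trained network be cut at any $k$?

We answer both for the linear networks analyzed in [1]. All errors are reconstruction errors on the given data matrix. Our contributions are as follows:

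- For latent width $k$, we prove that the objective of [1] approximates the best $k$-subset within a factor $1+\lambda_1$, which is sharp as $k\to\infty$. For redundant data and $k\ge2+1/\lambda_1$, the exact worst-case factor is $(1+2\lambda_1)/(1+\lambda_1)<2$.
- For standardized, incoherent data, we prove a limit on how fast the error of a shared network can fall with $k$. It holds for every ranking, every spectrum and every latent width.
- We give an algorithm that matches this limit up to constants, simultaneously at all budgets up to the smaller of the rank and order $\sqrt m$, where $m$ is the number of features. The match requires a summability condition on the spectrum and a regular target curve.

We first review related work, fix notation and present the algorithm. We then state the guarantees and evaluate them on standard spectra. All proofs are in the Supplementary Material.

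## 2 Related work

**Feature selection by reconstruction.** Concrete autoencoders [3], fractal autoencoders [2] and the model of [1] train a selection layer together with a decoder. The theory in [1] concerns stability and generalization, and it does not compare the selected subset with the best one. When the decoder is refitted, the problem is column subset selection, for which sharp bounds are known [4]. Such bounds also yield sparse linear autoencoders [5]. They do not impose shared weights.

**Nested models.** Nested dropout [6], slimmable networks [7] and Matryoshka representations [8] truncate hidden units. For linear autoencoders this costs nothing, since principal component analysis (PCA) is optimal at every width [6]. Recent work develops the linear theory further [9, 10]. There, the units being ordered are learned. We truncate the input, so the units are columns of the data and only their order and coefficients can be chosen.

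**Sequential approximation.** Expansions whose earlier coefficients are never revised appear in greedy approximation [11]. Sobol' [12] limited the accuracy of extensible quadrature by subtracting consecutive estimates, and Owen [13] developed that argument. Our lower bound starts from the same idea. Our algorithm borrows moving barriers and selection by averaging from Batson, Spielman and Srivastava [14]. Its task of controlling all partial sums resembles that of the Steinitz lemma [15]. Lemma 1 is a reduced-rank regression calculation [16].

## 3 Notations and preliminary

Let $n$, $m$, $k$ and $d$ be the numbers of samples, features, selected features and latent dimensions. The data matrix $X\in\mathbb R^{n\times m}$ has rank $\rho$ and thin singular value decomposition $X=Q\Sigma V^{\mathrm T}$. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ for $j>\rho$. For real $r\ge0$, the PCA error is
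$$\tau(r)=\sum_{j>r}\sigma_j^2 .$$
Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$, $m$ and the budgets.

For a set $T$ of features, let $\Pi_T$ be the orthogonal projector onto the span of their columns. The refitted error and its optimum are
$$\mathrm{err}(T)=\|(I-\Pi_T)X\|_{\mathrm F}^2,\qquad \mathrm{OPT}_k=\min_{|T|=k}\mathrm{err}(T).$$

Guruswami and Sinop [4] proved that $\mathrm{OPT}_k\le\frac{k+1}{k+1-r}\tau(r)$ for integers $r\le k$. Hence $\mathrm{OPT}_k\le2\tau(k/2)$. Listing optimal sets of sizes $1,2,4,\dots$ and omitting repeats gives a single ranking whose first $k$ features have refitted error at most $2\tau(k/8)$. A common ranking is therefore inexpensive by itself.

**Definition 1 (Shared Network).** A shared network consists of a nonnegative diagonal score matrix $\Phi$, an encoder $W_{\mathrm E}\in\mathbb R^{m\times d}$ and a decoder $W_{\mathrm D}\in\mathbb R^{d\times m}$. Let $\Phi^{\max_k}$ retain the $k$ largest scores, with ties broken in a fixed order. The root error at budget $k$ is
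$$\varepsilon_k=\|X-X\Phi^{\max_k}W_{\mathrm E}W_{\mathrm D}\|_{\mathrm F},\qquad 0\le k\le m.$$

## 4 Method

**Revisit of the scorer–selector model.** With $d=k$, as in the experiments of [1], the linear model is
$$\min_{\Phi,W_{\mathrm E},W_{\mathrm D}}\ \varepsilon_k^2+\lambda_1\varepsilon_m^2 .\tag{1}$$
The first term belongs to the selector and the second to the scorer.

**Formalization of selection at all budgets.** Let $v_i\in\mathbb R^\rho$ be $\sqrt m$ times the $i$-th row of $V$. Then
$$\sum_{i=1}^m v_iv_i^{\mathrm T}=mI.\tag{2}$$
Let $i_1,i_2,\dots$ be the features in score order, and let $\sqrt m\,b_t^{\mathrm T}$ be row $i_t$ of $\Phi W_{\mathrm E}W_{\mathrm D}$. Then
$$\varepsilon_k=\|\Sigma Z_k\|_{\mathrm F},\qquad Z_k=V^{\mathrm T}-\sum_{t\le k}v_{i_t}b_t^{\mathrm T}.\tag{3}$$
Conversely, any distinct $i_1,\dots,i_K$ and any $b_1,\dots,b_K\in\mathbb R^m$ arise from a shared network of width $K$. To see this, choose positive scores in that order, let $\Phi W_{\mathrm E}$ pick out these $K$ features, and give $W_{\mathrm D}$ the rows $\sqrt m\,b_t^{\mathrm T}$.

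**A new algorithm for all budgets.** The inputs are a largest budget $K\le\rho$, a constant $A$, and step sizes $\gamma_1\ge\gamma_2\ge\cdots>0$. Put $\gamma_0=\gamma_1$ and $\Gamma_k=\sum_{t=1}^k\gamma_t$.

Let $L$ be the largest integer with $R:=\sum_{l=0}^L100^l\le K$. Split the indices $1,\dots,R$ into consecutive bands of sizes $1,100,\dots,100^L$. The remaining indices form the tail. We write $Z^{(l)}$ and $Z^{\mathrm{tail}}$ for $Z$ with all other rows set to zero, and similarly for vectors. Band $l$ has the barrier
$$h_l(k)=\min\Big\{2\cdot10^l,\ \max\big\{4\cdot10^l-\Gamma_k,\ A\,100^l(l+1)^2\gamma_k\big\}\Big\}.$$

**Algorithm 1.** Start with $Z=V^{\mathrm T}$ and $y_0=\dots=y_{L+1}=0$. For $k=1,\dots,K$:

1. For $0\le l\le L$, compute
$$N_l=\big(\|Z^{(l)}\|_{\mathrm F}^2+y_{l+1}^2\big)^{1/2},\qquad \theta_l=N_l-y_l,\qquad s_l=\max\{\theta_l-h_l(k),0\}.$$
2. Set $U_{L+1}=0$ and $a_{L+1}=0$. For $l=L,\dots,0$, compute
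$$U_l=\frac{Z^{(l)}+y_{l+1}U_{l+1}}{N_l},\qquad a_l=s_l+\frac{y_{l+1}a_{l+1}}{N_l}.$$
Let $Y$ be $\Sigma^2Z^{\mathrm{tail}}$ scaled to unit Frobenius norm, or $0$ if that matrix vanishes.
3. Choose an unused feature $i$ that maximizes $\|U_0^{\mathrm T}v_i\|^2/\kappa(i)$, where
$$\kappa(i)=1+\|Y^{\mathrm T}v_i\|^2+\sum_{l=0}^L100^{-l}\|U_{l+1}^{\mathrm T}v_i\|^2 .$$
4. Output $i_k=i$ and $b_k=a_0U_0^{\mathrm T}v_i/\|U_0^{\mathrm T}v_i\|^2$. Replace $Z$ by $Z-v_ib_k^{\mathrm T}$, and add $\Delta_l=a_l-v_i^{\mathrm T}U_lb_k$ to each $y_l$.

Each step adds one feature but must respect $L+1$ barriers. The scalars $y_l$ pass the excess of each band to the band below it. This leaves a single linear equation, $\Delta_0=0$, which $b_k$ solves.

## 5 Approximation guarantees and limits

**Approximation at one budget.** Call $X$ *$k$-redundant* if deleting any $k$ columns leaves its column span unchanged. Data in general position with $m\ge n+k$ have this property.

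**Theorem 1 (Approximation Factor).** *Let $d=k<m$ and $\lambda_1>0$. Let $T$ be the set selected by a global minimizer of (1).*

*(a) For every $X$,*
$$\mathrm{err}(T)\le\varepsilon_k^2\le(1+\lambda_1)\,\mathrm{OPT}_k .$$
*For $k\ge2$, the supremum of $\mathrm{err}(T)/\mathrm{OPT}_k$ over data matrices is at least $(1+\lambda_1)(1-1/k)$.*

*(b) For $k$-redundant $X$,*
$$\mathrm{err}(T)\le\varepsilon_k^2\le\frac{1+2\lambda_1}{1+\lambda_1}\,\mathrm{OPT}_k .$$
*For $k\ge2+1/\lambda_1$, this factor equals the supremum of $\mathrm{err}(T)/\mathrm{OPT}_k$ over $k$-redundant matrices.*

The lower bounds concern the refitted error, and they hold for every minimizer on the examples we construct. The scorer can thus force a worse subset, which refitting does not repair.

**Assumptions.** The results for all budgets use the following conditions.

**Assumption 1 (Standardization).** Every column of $X$ has norm $m^{-1/2}$. Equivalently, $\|\Sigma v_i\|=1$ for all $i$. In particular, $\varepsilon_0=1$.

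**Assumption 2 (Incoherence).** For some $\mu\ge1$, we have $\sum_{j\le r}v_{ij}^2\le\mu r$ for all $i$ and all $r\le\rho$.

This says that no feature is unusually aligned with the leading principal components. If $X^{\mathrm T}X$ is circulant with trace one, as for stationary periodic signals, the real Fourier basis gives both assumptions with $\mu=2$.

**Assumption 3 (Budget Range).** $K\le\min\{\rho,\sqrt{m/(2\mu)}\}$.

This ensures that enough unused features remain. Only the upper bounds need it.

**Lower bound at all budgets.**

**Theorem 2 (Speed Limit).** *Under Assumptions 1 and 2, every shared network, of any width, satisfies*
$$\varepsilon_k^2\ \ge\ \frac14\,\tau\Big(\max\Big\{4k_0,\ 64\mu\Big(\sum_{t=k_0}^k\varepsilon_t\Big)^2\Big\}\Big)\qquad(0\le k_0\le k\le m).$$

If two consecutive budgets both have small error, the feature added between them must have a small coefficient. Reconstructing $r$ principal components requires coefficients of total size about $\sqrt r$. Accuracy at the current budget therefore slows all later progress.

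**Upper bound at all budgets.** Call a positive sequence $\beta_k$ *regular* if $\beta_k$ is nonincreasing and $k^2\beta_k$ is nondecreasing. Put $\bar\beta_k=1/(\sqrt k\log(ek))$, which is regular.

**Theorem 3 (Construction).** *Under Assumptions 1–3, let $\beta$ be regular with $\beta_k\le\bar\beta_k$. There are $A,\eta,c,C>0$, depending only on $\mu$, such that Algorithm 1 with $\gamma_k=\eta\beta_k$ is well defined and satisfies, for all $1\le k\le K$,*
$$\varepsilon_k^2\le C\Big(\tau(r_k)+\beta_k^2\sum_{j\le r_k}j\log^4(ej)\,\sigma_j^2\Big),\qquad r_k=c\Big(\sum_{t=1}^k\beta_t\Big)^2 .$$

When the spectral sum is bounded, Theorems 2 and 3 match.

**Theorem 4 (Attainable Error Curves).** *Suppose that Assumptions 1–3 hold and $\sum_jj\log^4(ej)\sigma_j^2\le S$. Let $p$ be regular, with $p_1=1$ and $p_k\le k^{-1/2-\delta}$ for some $\delta>0$. Put $\Lambda_k=\sum_{t=1}^kp_t$, and consider the statements:*

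*(i) some shared network has $\varepsilon_k\le C_1p_k$ for all $1\le k\le K$;*

*(ii) $\tau(C_2\Lambda_k^2)\le C_2p_k^2$ for all $1\le k\le K$.*

*Then (i) implies (ii) with $C_2=64\mu(1+C_1)^2$. Conversely, (ii) implies (i) with $C_1$ depending only on $C_2,\mu,S,\delta$, and Algorithm 1 provides the network.*

Statement (i) ranges over all rankings and all weights, whereas (ii) involves only the singular values. With refitting, $k$ features are worth order $k$ principal components. With shared weights, they are worth order $\Lambda_k^2$.

## 6 Examples

We evaluate the bounds on standard spectra. Spectral estimates are assumed for $j\le\rho$, and constants may depend on $\mu$ and on these estimates.

**Corollary 1.** *Suppose that Assumptions 1–3 hold.*

*(a) If $\sigma_j\asymp\exp(-\zeta j^q)$ with $\zeta>0$ and $q\ge1/2$, put $p_k^2=k^{-2}\log^{1/q-2}(ek)$. If $\sigma_j\asymp j^{-\alpha}$ with $\alpha>1$, put $p_k^2=k^{-2+1/\alpha}$. In both cases, one shared network has $\varepsilon_k\lesssim p_k$ for all $1\le k\le K$.*

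*(b) In the same cases, let $1\le k_0\le\rho/8$, and let $k_1$ be the least integer $k_1\ge k_0$ with $p_{k_1}^2\le\tau(4k_0)$. If $k_1\le m$, then every shared network has $\varepsilon_k\gtrsim p_k$ for some $k\in[k_0,k_1]$.*

*(c) If $\sigma_j\asymp j^{-\alpha}$ with $1/2<\alpha\le1$, the corresponding upper bound in Table 1 holds for all $1\le k\le K$.*

**Table 1.** Squared error as a function of the budget, under Assumptions 1–3. "Optimal" is meant as in Corollary 1(b).

| $\sigma_j$ | Refitted for each $k$ | One shared network |
|---|---|---|
| $e^{-\zeta j}$ | $e^{-\Omega(k)}$ | $1/(k^2\log(ek))$, optimal |
| $e^{-\zeta j^q}$, $q\ge\frac12$ | $e^{-\Omega(k^q)}$ | $k^{-2}\log^{1/q-2}(ek)$, optimal |
| $j^{-\alpha}$, $\alpha>1$ | $O(k^{1-2\alpha})$ | $k^{-2+1/\alpha}$, optimal |
| $j^{-1}$ | $O(1/k)$ | $O(\log^3(ek)/k)$ |
| $j^{-\alpha}$, $\frac12<\alpha<1$ | $O(k^{1-2\alpha})$ | $O\big((\log^2(ek)/k)^{2\alpha-1}\big)$ |

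Sharing costs at most logarithmic factors in the last two rows. In the first two rows, it turns a superpolynomial rate into a roughly quadratic one.

## 7 Discussion

**Effect of $\lambda_1$.** Wu and Cheng use $\lambda_1=2^{-7}$. By Theorem 1, a global minimizer at this value loses less than $0.8\%$ against the best subset. On redundant data, no value of $\lambda_1$ loses a factor of two. We make no claim that gradient training finds a global minimizer.

**Effect of the spacing of $k$.** Suppose that only certain budgets matter, with consecutive ones at most $w$ apart. Suppose also that any $w$ columns of $\sqrt mX$ have least singular value at least $\nu>0$. The vectors added between consecutive budgets $k<k'$ then satisfy $\sum_t\|b_t\|\le\sqrt w(\varepsilon_k+\varepsilon_{k'})/\nu$. The proof of Theorem 2 goes through with the sum restricted to these budgets and multiplied by $\sqrt w/\nu$. We do not prove a matching upper bound for growing $w$.

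**Scope.** The errors depend on $X$ only through $X^{\mathrm T}X$, so the results also apply to a known population second-moment matrix. Theorem 2 needs some assumption on the data, because a diagonal $X$ admits $\varepsilon_k^2=\tau(k)$ for all $k$. It does not cover nonlinear decoders, which may detect the mask and change their coefficients. We leave open whether the logarithms in the last two rows of Table 1 are needed, and whether Assumption 3 can be relaxed.

**Computational complexity.** Algorithm 1 uses one singular value decomposition, followed by polynomially many arithmetic operations, comparisons and square roots.

## 8 Conclusions

In the linear scorer–selector model, sharing weights between the selector and the scorer costs a factor controlled by $\lambda_1$ alone. Sharing them across all budgets can change the rate of convergence. Under the conditions of Theorem 4, the attainable error curves are determined, up to constants, by comparing the accumulated root error with the spectrum.

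## Supplementary Material

### A Proof of Theorem 1

Write $\lambda=\lambda_1$. For $|T|=k$, let $D_T$ be the diagonal indicator matrix of $T$. Whichever set has the top scores, $B=\Phi W_{\mathrm E}W_{\mathrm D}$ ranges over all matrices of rank at most $k$. Thus (1) selects a set minimizing
$$J(T)=\min_{\operatorname{rank}B\le k}\ \|X-XD_TB\|_{\mathrm F}^2+\lambda\|X-XB\|_{\mathrm F}^2 .$$
This is a reduced-rank regression, so the minimum is attained. Let $\psi(T)$ be the sum of all but the $k$ largest eigenvalues of $X^{\mathrm T}(\Pi_T+\lambda I)X$. Since $\Pi_T\preceq I$, we have $\psi(T)\le(1+\lambda)\tau(k)$.

**Lemma 1.** *We have $J(T)\ge\mathrm{err}(T)+\psi(T)$. Equality holds if the columns of $(I-\Pi_T)X$ lie in the span of the unselected columns.*

*Proof.* Let $W$ be a rank-$k$ orthogonal projector with $BW=B$. The selector's output is unchanged by $\Pi_T$ on the left and by $W$ on the right. Its error is therefore at least
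$$\|X-\Pi_TXW\|_{\mathrm F}^2=\mathrm{err}(T)+\|\Pi_TX(I-W)\|_{\mathrm F}^2 .$$
The scorer's error is at least $\|X(I-W)\|_{\mathrm F}^2$. Minimizing the weighted sum over $W$ gives the inequality.

Under the span condition, there is $B'$ with $XD_TB'=\Pi_TX$ and $X(I-D_T)B'=(I-\Pi_T)X$. Then $B=B'W$ attains both bounds. ∎

**Upper bounds.** Take an optimal set and its regression matrix, whose unselected rows are zero. This shows that $\min J\le(1+\lambda)\mathrm{OPT}_k$. The scorer's error is always at least $\tau(k)$, so a minimizer satisfies
$$\varepsilon_k^2\le(1+\lambda)\mathrm{OPT}_k-\lambda\tau(k).$$
This proves the upper bound in (a). For $k$-redundant data, Lemma 1 also gives $\min J\le\mathrm{OPT}_k+(1+\lambda)\tau(k)$, and hence
$$\varepsilon_k^2\le\mathrm{OPT}_k+\tau(k).$$
Averaging the two displays with weights $1/(1+\lambda)$ and $\lambda/(1+\lambda)$ proves the upper bound in (b).

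**Lower bound in (a).** Fix $s>0$ with $1/s<(1+\lambda)(1-1/k)$. In $\mathbb R^{k+1}$, with basis $e_0,\dots,e_k$, take the $k+2$ columns
$$g_j=He_j\ \ (1\le j\le k),\qquad u=\frac H{\sqrt s}\sum_{j=1}^ke_j+e_0,\qquad u'=H^{-2}(u+e_0).$$
Let $H\to\infty$, so that $u'\to0$. The relation $\sqrt s\,u-\sum_jg_j=\sqrt s\,e_0$ gives
$$0<\mathrm{OPT}_k\le s+o(1),\qquad \tau(k)\le s/k+o(1).$$
There are three kinds of $k$-sets.

*The set $T_0=\{g_1,\dots,g_k\}$.* Here $\mathrm{err}(T_0)=1+o(1)$. The residual columns are multiples of $e_0$, which lies in the span of $u$ and $u'$. Lemma 1 gives $J(T_0)\le1+(1+\lambda)s/k+o(1)$.

*Sets omitting $g_j$ and $g_l$.* All selected columns are orthogonal to $e_j-e_l$, so $J\ge H^2$.

*Sets omitting $g_j$ and one of $u,u'$.* Put $\omega=1$ if $u$ is kept and $\omega=2$ if $u'$ is kept. Choose $l\in\{1,\dots,k\}\setminus\{j\}$, and put
$$z=e_0-\omega\sqrt s\,e_j/H,\qquad z'=e_0-(3-\omega)\sqrt s\,e_l/H .$$
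Then $z$ is orthogonal to the selected columns, and $z'$ is orthogonal to the omitted ones. Let $x$ and $x'$ be the residuals of the selector and the scorer in the column $g_j$. We have $\langle z,x\rangle=-\omega\sqrt s$ and $\langle z',x'\rangle=\langle z',x\rangle$.

Both $z$ and $z'$ tend to $e_0$. So either $\|x\|^2\ge(1+\lambda)s$, or both residuals have norm at least $\sqrt s-o(1)$. In either case, $J\ge(1+\lambda)s-o(1)$.

By the choice of $s$, the set $T_0$ is the unique minimizer for large $H$. Its ratio $\mathrm{err}(T_0)/\mathrm{OPT}_k$ is at least $1/s-o(1)$. Let $1/s$ approach $(1+\lambda)(1-1/k)$.

**Lower bound in (b).** Fix $1<\chi<(1+2\lambda)/(1+\lambda)$ and put $s=\lambda/(1+\lambda)$. The condition on $k$ gives $ks>\chi$. Hence there is a unit vector $w\in\mathbb R^k$ with $w_1^2=s/\chi$ and $0<w_j^2\le s/\chi$ for all $j$. Put
$$M=\sqrt s\,ww^{\mathrm T}+H(I-ww^{\mathrm T}),\qquad M_0=(1)\oplus M.$$
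Let $X$ consist of $k+1$ copies of $M_0/\sqrt{k+1}$ side by side. This matrix is $k$-redundant, so equality holds in Lemma 1. Also, $\psi(T)$ is the least eigenvalue of $M_0(\Pi_T+\lambda I)M_0$. Again let $H\to\infty$.

Suppose $T$ contains a copy of every column of the block $M$. Then $\mathrm{err}(T)=1$ and $\psi(T)=\min\{\lambda,(1+\lambda)s\}=\lambda$. Thus $J(T)=1+\lambda$, and $0<\mathrm{OPT}_k\le1$.

Any other $T$ misses some column $j$ of $M$. Its span lies in the hyperplane with normal $(0,M^{-1}e_j)$, so
$$\mathrm{err}(T)\ge\|M^{-1}e_j\|^{-2}\to s/w_j^2\ge\chi .$$
A set that misses only the first column of $M$ spans the corresponding hyperplane, so its error tends to $\chi$. The unit normal tends to $\pm(0,w)$. Using $(0,w)$ as a test vector gives $\psi(T)\le\lambda s+o(1)$.

Since $\chi+\lambda s<1+\lambda$, every minimizer misses a column of $M$ when $H$ is large. Its ratio is at least $\chi-o(1)$. Let $\chi$ approach $(1+2\lambda)/(1+\lambda)$. ∎

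### B Proof of Theorem 2

Put $E=\sum_{t=k_0}^k\varepsilon_t$. By (3) and Assumption 1,
$$\|b_t\|=\|\Sigma(Z_{t-1}-Z_t)\|_{\mathrm F}\le\varepsilon_{t-1}+\varepsilon_t,\qquad\text{so}\qquad\sum_{k_0<t\le k}\|b_t\|\le2E .$$

Let $r_*=\max\{4k_0,64\mu E^2\}$, and take an integer $r$ with $r_*<r\le\rho$. Let $P$ project onto the vectors in $\mathbb R^\rho$ that are supported on the first $r$ coordinates and are orthogonal to $v_{i_1},\dots,v_{i_{k_0}}$. Then $r-k_0\le\operatorname{tr}P\le r$. Assumption 2 gives $\|Pv_i\|\le\sqrt{\mu r}$. Hence
$$\langle PV^{\mathrm T},Z_k\rangle=\operatorname{tr}P-\sum_{k_0<t\le k}v_{i_t}^{\mathrm T}PV^{\mathrm T}b_t\ \ge\ r-k_0-2E\sqrt{\mu r}\ \ge\ r/2 .$$

Let $F_r$ be the squared Frobenius norm of the first $r$ rows of $Z_k$. By Cauchy–Schwarz, the left side is at most $\sqrt{rF_r}$. So $F_r\ge r/4$. Summation by parts now gives
$$\varepsilon_k^2=\sum_{r\le\rho}(\sigma_r^2-\sigma_{r+1}^2)F_r\ \ge\ \frac14\sum_{r>r_*}r(\sigma_r^2-\sigma_{r+1}^2)\ \ge\ \frac14\tau(r_*).\qquad∎$$

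### C Proof of Theorem 3

**Step 1: constants.** There is an absolute constant $C_0\ge1$ with $\sum_{t\le k}\bar\beta_t\le C_0\sqrt k/\log(ek)$. Also $\sum_t\bar\beta_t^2\le2$. Take $A=6800\mu$, and choose $\eta$ so that $6AC_0^2\eta^2\le1$. Then, for $k\ge1$,
$$\Gamma_k\le\frac{C_0\eta\sqrt k}{\log(ek)}\le\sqrt k,\qquad\sum_{t\ge1}\gamma_t^2\le2\eta^2,\qquad\gamma_{k-1}\le4\gamma_k,\qquad\gamma_{k-1}-\gamma_k\le\frac{6\gamma_k}k .\tag{4}$$
The last two inequalities follow from regularity.

**Step 2: the barriers.** From the definition, $h_l(k)$ is nonincreasing in $k$, $h_{l+1}(k)\ge10h_l(k)$, and $h_l(k)\ge\gamma_k$.

Call band $l$ *active* at time $k$ if $\Gamma_k>2\cdot10^l$. An inactive band has $h_l(k)=2\cdot10^l$. For an active band, (4) gives $l+1\le\log(ek)$ and
$$A\,100^l(l+1)^2\gamma_k\le10^lA\,\Gamma_k\log^2(ek)\,\gamma_k\le10^l .$$
Consequently,
$$h_l(k)\ge A\,100^l(l+1)^2\gamma_k\qquad\text{for active bands.}\tag{5}$$

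The functions $\Gamma\mapsto\min\{2\cdot10^l,\max\{4\cdot10^l-\Gamma,0\}\}$ decrease at unit rate on disjoint intervals and are constant elsewhere. Also, the sum of $100^l$ over active bands is at most $\Gamma_k^2$. Hence
$$\sum_l\big(h_l(k-1)-h_l(k)\big)\le\gamma_k+A\,\Gamma_k^2\log^2(ek)\frac{6\gamma_k}k\le2\gamma_k .\tag{6}$$

**Step 3: the invariant.** Regard $N_l$ and $\theta_l$ as functions of the current $Z$ and $y$. We claim that after step $k$,
$$y_0=y_{L+1}=0,\qquad\tfrac12h_l(k)\le\theta_l\le h_l(k)+\frac{\gamma_k}{(l+1)^2},\tag{7}$$
and that every inactive band satisfies
$$\theta_l\le10^l\Big(1+\frac A2\sum_{t=1}^k\gamma_t^2\Big).\tag{8}$$
Both claims hold at $k=0$, where $\theta_l=10^l$.

We first record a consequence of (7). It gives $\theta_l\le2h_l(k)$, and by definition $|y_{l+1}|\le N_l\le\theta_l+|y_l|$. Therefore $|y_l|\le\sum_{l'<l}2h_{l'}(k)\le\frac29h_l(k)$. Since $N_l=\theta_l+y_l$,
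$$\tfrac14h_l(k)\le N_l\le3h_l(k).\tag{9}$$

Now assume the claims at time $k-1$, and consider step $k$. By (9), every $N_l$ is positive. The bands are disjoint, so downward induction gives $\|U_l\|_{\mathrm F}=1$ for $l\le L$. Since $|y_{l+1}|\le N_l$, the bounds (4), (6) and (7) give
$$|a_l|\le\sum_{l'}s_{l'}\le2\gamma_k+2\gamma_{k-1}\le10\gamma_k .$$

*The chosen feature.* By (2), $\sum_i\kappa(i)\le4m$ and $\sum_i\|U_0^{\mathrm T}v_i\|^2=m$. The matrix $U_0$ is supported on the first $R$ rows. So the used features contribute at most $K\mu R\le m/2$ to the second sum, by Assumptions 2 and 3.

The chosen feature therefore has $\|U_0^{\mathrm T}v_i\|^2\ge\kappa(i)/8>0$. Thus $b=b_k$ is defined, $\Delta_0=\Delta_{L+1}=0$, and $\kappa(i)\|b\|^2\le800\gamma_k^2$. Writing $v=v_i$, we obtain
$$\|b\|^2\le800\gamma_k^2,\qquad|v^{\mathrm T}Yb|\le30\gamma_k,\qquad\Delta_{l+1}^2\le1800\cdot100^l\gamma_k^2 .\tag{10}$$

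*The change in $\theta_l$.* For vectors $x\ne0$ and $z$ in a Euclidean space,
$$0\le\|x+z\|-\|x\|-\frac{\langle x,z\rangle}{\|x\|}\le\frac{\|z\|^2}{2\|x\|}.$$
Apply this with $x=(Z^{(l)},y_{l+1})$ and $z=(-v^{(l)}b^{\mathrm T},\Delta_{l+1})$, and call the middle expression $\xi_l$. The recursions for $U_l$ and $a_l$ give $\langle x,z\rangle/\|x\|=\Delta_l-s_l$.

So $N_l$ changes by $\Delta_l-s_l+\xi_l$, while $y_l$ changes by $\Delta_l$. Therefore
$$\theta_l^{\mathrm{new}}=\min\{\theta_l,h_l(k)\}+\xi_l .$$
Assumption 2 gives $\|v^{(l)}\|^2\le2\mu100^l$, and (9) gives $N_l\ge h_l(k-1)/4\ge h_l(k)/4$. With (10), these yield
$$0\le\xi_l\le\frac{A\,100^l\gamma_k^2}{h_l(k)} .$$

The lower bound in (7) persists because $\xi_l\ge0$ and $h_l$ is nonincreasing. For an active band, (5) gives $\xi_l\le\gamma_k/(l+1)^2$, which proves the upper bound.

An inactive band was also inactive at time $k-1$, and it has $\xi_l\le\frac A2 10^l\gamma_k^2$. This proves (8). Since $A\eta^2\le1$, (8) implies $\theta_l^{\mathrm{new}}\le2\cdot10^l=h_l(k)$. The induction is complete.

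**Step 4: the tail.** Put $G=R\sigma_{R+1}^2+\tau(R)$ and $E_k=\|\Sigma Z_k^{\mathrm{tail}}\|_{\mathrm F}$. Assumption 2 and summation by parts give
$$\|\Sigma v_i^{\mathrm{tail}}\|^2\le\sum_j\min\{\sigma_j^2,\sigma_{R+1}^2\}\,v_{ij}^2\le\mu G .$$
Also $\|\Sigma^2Z_{k-1}^{\mathrm{tail}}\|_{\mathrm F}\le\sigma_{R+1}E_{k-1}$. Expanding the square and using (10),
$$E_k^2\le E_{k-1}^2+60\gamma_k\sigma_{R+1}E_{k-1}+800\mu G\gamma_k^2 .$$

The maximality of $L$ gives $K\le100R$, so $\sigma_{R+1}\Gamma_K\le10\sqrt G$. Let $E_*=\max_{0\le k\le K}E_k$. Summing the recursion gives $E_*^2\le2G+600\sqrt G\,E_*$, and hence $E_*^2\lesssim G$.

Set $c=\eta^2/3200$, so that $r_k=\Gamma_k^2/3200\le R/2$. Since $G\le2\tau(R/2)$, we conclude that $E_k^2\lesssim\tau(r_k)$.

**Step 5: summing the bands.** Let $I_0=\{1\}$. For $l\ge1$, let $I_l$ be the set of integers in $(100^{l-1}/2,\,100^{l-1}]$. Then $|I_l|\ge100^l/200$, and each integer belongs to at most two of these sets. Every $j\in I_l$ is at most the first index of band $l$ and satisfies $100^l<200j$.

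By (9), the contribution of band $l$ to $\varepsilon_k^2$ is at most
$$1800\sum_{j\in I_l}\sigma_j^2\,\frac{h_l(k)^2}{100^l}.$$
The fraction never exceeds $4$, so the terms with $j>r_k$ total $O(\tau(r_k))$.

If $j\le r_k$, then $100^l<\Gamma_k^2/16$, that is, $4\cdot10^l<\Gamma_k$. In this case,
$$\frac{h_l(k)^2}{100^l}\le A^2100^l(l+1)^4\gamma_k^2\lesssim j\log^4(ej)\,\beta_k^2 .$$
Adding the bands and the tail proves the theorem. ∎

### D Proof of Theorem 4

Assume (i). Since $\Lambda_k\ge1$, we have $\sum_{t=0}^k\varepsilon_t\le(1+C_1)\Lambda_k$. Theorem 2 with $k_0=0$ gives $\tau(C_2\Lambda_k^2)\le4C_1^2p_k^2\le C_2p_k^2$.

Now assume (ii). Put $D_0=\sqrt{C_2/c}$, with $c$ from Theorem 3. Choose $k_*$, depending only on $D_0$ and $\delta$, so that
$$\bar\beta_t\ge D_0t^{-1/2-\delta}\quad(t\ge k_*),\qquad\sum_{t\le k_*}\bar\beta_t\ge D_0\sum_{t\le k_*}t^{-1/2-\delta}.$$
Let $D=\max\{D_0,k_*^2\}$ and $\beta_t=\min\{\bar\beta_t,Dp_t\}$. A minimum of regular sequences is regular.

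Regularity of $p$ gives $p_t\ge t^{-2}$, so $\beta_t=\bar\beta_t$ for $t\le k_*$. For $t>k_*$, we have $\beta_t\ge D_0p_t$. Hence $r_k\ge C_2\Lambda_k^2$ for $k\ge k_*$, and Theorem 3 yields
$$\varepsilon_k^2\le C(C_2+SD^2)\,p_k^2\qquad(k_*\le k\le K).$$
For $k<k_*$, it yields $\varepsilon_k^2\le C(1+S)\le C(1+S)k_*^4p_k^2$. ∎

### E Proof of Corollary 1

(a) In both cases, the spectrum and the sequence $p$ satisfy the hypotheses of Theorem 4.

For the first spectrum, $\Lambda_k^2\asymp\log^{1/q}(ek)$ and $\tau(r)\lesssim\exp(-\zeta r^q)$. For large $C_2$, this gives $\tau(C_2\Lambda_k^2)\lesssim k^{-4}\le p_k^2$.

For the second spectrum, $\Lambda_k^2\asymp k^{1/\alpha}$ and $\tau(r)\lesssim r^{1-2\alpha}$, so $\tau(\Lambda_k^2)\lesssim p_k^2$. Thus (ii) holds in both cases.

(b) For the first spectrum, $\tau(4k_0)\gtrsim\exp(-2\zeta(5k_0)^q)$ and $p_k\le1/k$, so $\log(ek_1)\lesssim k_0^q$. For the second, $\tau(4k_0)\gtrsim k_0^{1-2\alpha}$, so $k_1\lesssim k_0^\alpha$. In both cases, $\Lambda_{k_1}^2\lesssim k_0$.

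Choose a constant $c'\in(0,1/2)$ small enough that $64\mu c'^2\Lambda_{k_1}^2\le4k_0$. Suppose that $\varepsilon_k\le c'p_k$ throughout $[k_0,k_1]$. Then Theorem 2 gives
$$\varepsilon_{k_1}^2\ge\tfrac14\tau(4k_0)\ge\tfrac14p_{k_1}^2,$$
which is a contradiction.

(c) Apply Theorem 3 with $\beta=\bar\beta$. Then $r_k\asymp k/\log^2(ek)$ and $\tau(r_k)\lesssim r_k^{1-2\alpha}$.

For $\alpha<1$, the second term of the bound is $O\big(\bar\beta_k^2r_k^{2-2\alpha}\log^4(ek)\big)=O(r_k^{1-2\alpha})$. For $\alpha=1$, it is $O\big(\bar\beta_k^2\log^5(ek)\big)=O(\log^3(ek)/k)$. ∎
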